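# Optimal exponents for joint residuals of averaged self-mappings on a ball, with applications to maximal monotone operators and the split feasibility problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that finitely many averaged self-mappings on a closed ball of a Hilbert space fix its center. Their joint residual $\rho(x)$ is the largest of their displacements at $x$. We ask how closely $\rho$ can be reproduced by the joint residual $\sigma$ of $k$ averaged mappings, in the sense that $c\rho^\theta\le\sigma\le\rho$ for some $c>0$. Convex combinations are known to give $\theta=2$. We prove that the infimum of the exponents valid for all such families, in all Hilbert spaces, is $2$ for $k=1$ and $3/2$ for every $k\ge2$. Three mappings attain the exponent $3/2$, and two attain it up to a logarithmic factor. The examples showing optimality consist of proximal mappings on finite-dimensional spaces, and the barrier $3/2$ comes from the Borsuk–Ulam theorem. Consequences are given for the Huang–Hong algorithm, maximal monotone operators and the split feasibility problem.

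**MSC:** 47H09; 47H05; 47J25; 55M20

**Keywords:** averaged mapping; common fixed point; residual; proximal mapping; maximal monotone operator; Borsuk–Ulam theorem

## 1 Introduction

In what follows, $\mathcal H$ is a real Hilbert space, $I$ is its identity mapping, $P_\Omega$ is the metric projection onto a nonempty closed convex set $\Omega$, and $t_+=\max\{t,0\}$.

The split feasibility problem and the common zero problem for maximal monotone operators both ask for a common fixed point of averaged mappings. To treat them together, Huang and Hong [1] extended an algorithm of Wang and Cui [2] to
$$x_{n+1}=a_nu+b_nS_nx_n+c_nT_nx_n+d_ne_n,\tag{1}$$
where $S_n$ and $T_n$ are averaged by nonexpansive mappings $G_n$ and $K_n$. The hypothesis that links the different steps in their strong convergence theorem is that, for all $x$ and all $n\ge l$,
$$\|G_lx-x\|+\|K_lx-x\|\le\kappa_1(l)\|G_nx-x\|+\kappa_2(l)\|K_nx-x\|.\tag{2}$$

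Condition (2) sees a pair of mappings only through the sum of their displacements, and only up to a constant factor. From this point of view, is a pair more general than a single mapping? Is a triple more general than a pair? If so, by how much?

We study these questions on a closed ball centered at a common fixed point. After a translation and a dilation, this is the closed unit ball $C$ of $\mathcal H$. A *family* will mean a finite list $\mathcal T=(T_1,\dots,T_m)$ of nonexpansive self-mappings on $C$ with $T_i0=0$. Its *joint residual* is
$$\rho_{\mathcal T}(x)=\max_{1\le i\le m}\|x-T_ix\|.$$
Replacing each $T_i$ with $(I+T_i)/2$ halves $\rho_{\mathcal T}$. It is therefore immaterial whether we work with nonexpansive, averaged or firmly nonexpansive mappings.

If only exact fixed points matter, one mapping suffices, by the convex combination argument of Bruck [3]. A quantitative version is due to Cegielski and Zalas [4, Proposition 4.5]. In the present setting, the mapping $S=\frac1{2m}\sum_i(I+T_i)$ satisfies
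$$\frac1{4m}\rho_{\mathcal T}(x)^2\le\|x-Sx\|\le\rho_{\mathcal T}(x),\quad x\in C.\tag{3}$$
The same square appears in their estimate for compositions [4, Proposition 4.6]. Cegielski, Reich and Zalas [5] obtained linear estimates under linear regularity assumptions on the mappings and their fixed point sets. In a related direction, Boulmezaoud, Cieutat and Daniilidis [6] and Pérez-Aros, Salas and Vilches [7] studied when a convex function is determined by the norms of its gradients or minimal subgradients. We know of no earlier work on whether other mappings can avoid the square in (3).

Accordingly, we look for a family $\mathcal S$ of $k$ mappings and constants $c,\kappa>0$ such that
$$c\,\rho_{\mathcal T}(x)^\theta\le\rho_{\mathcal S}(x)\le\kappa\,\rho_{\mathcal T}(x),\quad x\in C.\tag{4}$$
The right inequality is a comparison of type (2). It says that approximate common fixed points of $\mathcal T$ remain approximate common fixed points of $\mathcal S$. Without it, the projection onto the common fixed point set would give $\theta=1$.

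Let $\theta_k$ be the infimum of the numbers $\theta\ge1$ for which (4) can be achieved for every family $\mathcal T$ in every Hilbert space. The constants may depend on $\mathcal T$. Our main result is that
$$\theta_1=2,\qquad \theta_k=\frac32\quad\text{for all }k\ge2.$$
More precisely:

(i) *for every family, (4) holds with three mappings and $\theta=3/2$, and with two mappings up to a logarithmic factor;*

(ii) *for every $k$, some family of $k+1$ proximal mappings on a finite-dimensional space admits no $k$ mappings satisfying (4) with $\theta<3/2$;*

(iii) *some pair of proximal mappings on the plane admits no single mapping satisfying (4) with $\theta<2$.*

Thus each additional mapping produces new residuals, but only the second one improves the worst-case exponent. We do not decide whether the logarithm in (i) can be removed.

Section 2 collects the tools, Section 3 proves (i)–(iii), and Section 4 contains applications.

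## 2 Preliminaries

When two points $x,x'$ are under consideration, we write $\Delta x=x-x'$ and $\Delta U=Ux-Ux'$. A mapping $U$ is

(i) *monotone* if $\langle\Delta U,\Delta x\rangle\ge0$ for all $x,x'$;

(ii) *firmly nonexpansive* if $\langle\Delta U,\Delta x\rangle\ge\|\Delta U\|^2$ for all $x,x'$;

(iii) *averaged* if $U=(1-\lambda)I+\lambda K$ with $\lambda\in(0,1)$ and $K$ nonexpansive.

The following facts can be found in [8]. If $T$ is nonexpansive, then $(I-T)/2$ is firmly nonexpansive, so $I-T$ is monotone. If $U$ is firmly nonexpansive, then $U$ is averaged and $I-U$ is firmly nonexpansive. For a continuous convex function $g$ on $\mathcal H$, the *proximal mapping* $\operatorname{prox}_g$ sends $z$ to the minimizer of $g+\frac12\|\cdot-z\|^2$. It is firmly nonexpansive, and
$$u=\operatorname{prox}_gz\iff z-u\in\partial g(u).$$
Note also that a nonexpansive mapping that fixes $0$ maps $C$ into itself.

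**Lemma 2.1** (Borsuk–Ulam theorem [9]) *Every continuous odd mapping from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ has a zero.*

**Lemma 2.2** (a case of Assouad's theorem [10]) *Let $Z$ be a subset of a finite-dimensional normed space. There are $d\in\mathbb N$, $c_1,c_2>0$ and $q:Z\to\mathbb R^d$ such that*
$$c_1\|a-b\|\le\|q(a)-q(b)\|^2\le c_2\|a-b\|,\quad a,b\in Z.$$

The next lemma is a proximal form of the smooth convex interpolation theorem [11, 12].

**Lemma 2.3** *Let $(z_a,v_a,f_a)$ be a collection of triples in $\mathcal H\times\mathcal H\times\mathbb R$ that contains $(z,0,0)$ for every $z$ in a set $Z\ni0$. Suppose that $\|v_a\|\le\lambda$ and*
$$D_{ab}:=f_a-f_b-\langle v_b,z_a-z_b\rangle\ge\tfrac12\|v_a-v_b\|^2\quad\text{for all }a,b.\tag{5}$$
*Then there is a convex $\lambda$-Lipschitz function $g\ge0$ that vanishes on $Z$ and satisfies $z_a-\operatorname{prox}_gz_a=v_a$ for all $a$.*

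*Proof* Put $u_a=z_a-v_a$, $\ell_a(u)=f_a-\frac12\|v_a\|^2+\langle v_a,u-u_a\rangle$ and $g=\sup_a\ell_a$. Since
$$\ell_a(u_a)-\ell_b(u_a)=D_{ab}-\tfrac12\|v_a-v_b\|^2\ge0,$$
we have $g(u_a)=\ell_a(u_a)$. Hence $g$ is finite, convex and $\lambda$-Lipschitz, and $v_a\in\partial g(u_a)$. The triples $(z,0,0)$ give $g\ge0$ and $g=0$ on $Z$. □

**Lemma 2.4** *For $n\ge1$, let $g_n\ge0$ be convex and $\lambda_n$-Lipschitz, with $g_n(0)=0$ and $\lambda_{n+1}\le\lambda_n/2$. Put $g=\sum_ng_n$. If $g_1,\dots,g_{n-1}$ vanish on the closed ball with center $z$ and radius $2\lambda_n$, then*
$$\|\operatorname{prox}_gz-\operatorname{prox}_{g_n}z\|\le2\lambda_{n+1}.$$

*Proof* Put $h=\sum_{l>n}g_l$ and $u=\operatorname{prox}_{g_n+h}z$. As $g_n+h$ is $2\lambda_n$-Lipschitz, $\|z-u\|\le2\lambda_n$. Thus $u$ also minimizes $g_1+\dots+g_{n-1}$, and so $u=\operatorname{prox}_gz$. By the sum rule for subdifferentials, $u=\operatorname{prox}_{g_n}(z-\xi)$ for some $\xi\in\partial h(u)$. Since $\|\xi\|\le2\lambda_{n+1}$ and $\operatorname{prox}_{g_n}$ is nonexpansive, the estimate follows. □

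The construction in the last lemma is essentially the square root of a subdifferential, due to Barbu [13] and Brezis [14]; see also [6]. We prove the form that we need.

**Lemma 2.5** *Let $\varphi:\mathcal H\to[0,\infty)$ be convex and $\frac12$-Lipschitz, with $\varphi(0)=0$. Then there is a continuous convex function $g$ such that*
$$\tfrac23\varphi(x)\le\|x-\operatorname{prox}_gx\|\le2\varphi(x),\quad x\in\mathcal H.$$

*Proof* Consider the Lipschitz paths $\gamma:[0,\infty)\to\mathcal H$ that start at $x$ and are eventually equal to $0$. Define
$$g(x)=\inf_\gamma\int_\gamma\varphi\,ds=\inf_\gamma\frac12\int_0^\infty\big(\|\dot\gamma\|^2+\varphi(\gamma)^2\big)\,dt.$$
To see that the infima agree, note that the second expression is at least the first for every path. Conversely, if a path is traversed with speed $\varphi+\varepsilon$ and then stops, the second expression is at most $\int_\gamma(\varphi+\varepsilon)\,ds$.

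The second formula shows that $g$ is convex. The first gives
$$|g(x)-g(x')|\le\max\{\varphi(x),\varphi(x')\}\|x-x'\|.$$
Hence $g$ is continuous, and $\|v\|\le\varphi(x)$ for every $v\in\partial g(x)$.

If $0<\varepsilon<\|x\|$, each admissible path has a first point $x'$ at distance $\varepsilon$ from $x$. Therefore
$$\int_\gamma\varphi\,ds\ge\varepsilon\big(\varphi(x)-\tfrac\varepsilon2\big)+g(x')\ge\varepsilon\big(\varphi(x)-\tfrac\varepsilon2-\|v\|\big)+g(x).$$
Taking the infimum and letting $\varepsilon\to0$, we obtain $\|v\|=\varphi(x)$. This equality also holds at $x=0$.

For $u=\operatorname{prox}_gx$ we now have $\|x-u\|=\varphi(u)$ and $|\varphi(u)-\varphi(x)|\le\frac12\|x-u\|$, which proves the lemma. □

## 3 Residual comparison theorems

We begin with the positive results. Fix a family $\mathcal T=(T_1,\dots,T_m)$ and put
$$U_i=\tfrac12(I-T_i),\qquad M=\sum_{i=1}^mU_i,\qquad r(x)=\max_i\|U_ix\|=\tfrac12\rho_{\mathcal T}(x)\le1.$$
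For $x,x'\in C$, the number $\mu=\langle\Delta M,\Delta x\rangle$ is at least $\sum_i\|\Delta U_i\|^2$. Hence
$$|\Delta r|^2\le\mu,\qquad\|\Delta M\|^2\le m\mu.\tag{6}$$

The loss in (3) is caused by cancellation in the sum $M$. The first lemma shows that cancellation at one point confines all points of small residual to a thin slab. The second will let us record the value of $r$ in the direction normal to that slab.

**Lemma 3.1** *Let $N:C\to\mathcal H$ be monotone with $\|Nx\|\le r(x)$ on $C$. For each $x_0\in C$, there is a vector $v$ with $\|v\|=r(x_0)$ and*
$$|\langle v,x\rangle|\le2m\,r(x)+2\|(M+N)x_0\|,\quad x\in C.$$

*Proof* Choose $i$ so that $v=U_ix_0$ has norm $r(x_0)$, and put $w=(M+N)x_0$. The mapping $U'=M+N-U_i$ is monotone, with $\|U'x\|\le m\,r(x)$ and $U'x_0=w-v$. Monotonicity of $U_i$ and $U'$ between $x_0$ and $0$ gives $0\le\langle v,x_0\rangle\le\|w\|$. Monotonicity between $x_0$ and $x$ gives
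$$\langle v,x-x_0\rangle\le2r(x),\qquad\langle w-v,x-x_0\rangle\le2m\,r(x).$$
Consequently $-2m\,r(x)-2\|w\|\le\langle v,x\rangle\le2r(x)+\|w\|$. □

For $j=0,1,2,\dots$, put
$$\eta_j=2^{-j},\qquad\chi_j(t)=\operatorname{dist}\big(t/\eta_j,\ \mathbb R\setminus(\tfrac12,2)\big).$$
The function $\chi_j$ takes values in $[0,1]$, is $\eta_j^{-1}$-Lipschitz, and is positive exactly on $(\eta_j/2,2\eta_j)$. If $\eta_{j+1}<t\le\eta_j$, then only $\chi_j(t)$ and $\chi_{j+1}(t)$ can be nonzero, and one of them is at least $\frac14$. Derivatives of piecewise linear functions will be right derivatives.

**Lemma 3.2** *Let $J\subseteq\{0,1,2,\dots\}$. For $j\in J$, let $e_j$ be a unit vector, and let $\alpha_j,\beta_j:\mathbb R\to\mathbb R$ be nondecreasing, piecewise linear and $\lambda_j$-Lipschitz. Suppose that $\alpha_j(0)=0$, $\sum_j\lambda_j\le1$ and*
$$8(\beta_j-\alpha_j)^2\le\eta_j^2\beta_j'\quad\text{on }\mathbb R.\tag{7}$$
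*With $y_j=\langle e_j,x\rangle$, define*
$$Nx=\sum_{j\in J}\alpha_j(y_j)e_j,\qquad Ex=\sum_{j\in J}\chi_j(r(x))^2(\beta_j-\alpha_j)(y_j)\,e_j.$$
*Then $N$ is monotone, and $\frac1{10m}(M+N)$ and $\frac1{10m}(M+N+E)$ are firmly nonexpansive on $C$.*

*Proof* The series for $N$ converges absolutely and has monotone terms. It suffices to treat $V=M+N+E$, because $M+N$ is the case $\beta_j=\alpha_j$. Write
$$Vx=Mx+\sum_j\psi_j(r(x),y_j)e_j,\qquad\psi_j(t,y)=\big(1-\chi_j(t)^2\big)\alpha_j(y)+\chi_j(t)^2\beta_j(y).$$

Fix $x,x'\in C$. As $\tau$ runs through $[0,1]$, let $(t,y)$ move linearly from $(r(x'),\langle e_j,x'\rangle)$ to $(r(x),\langle e_j,x\rangle)$. Then
$$\Delta\psi_j=\int_0^1(a_j\Delta y_j+b_j\Delta r)\,d\tau,$$
where
$$a_j=(1-\chi_j^2)\alpha_j'+\chi_j^2\beta_j',\qquad b_j=2\chi_j\chi_j'(\beta_j-\alpha_j).$$
We have $0\le a_j\le\lambda_j$, and (7) gives $b_j^2\le\frac12\chi_j^2\beta_j'\le\frac12a_j$. Since $t$ does not depend on $j$, at most two of the $b_j$ are nonzero for each $\tau$. Thus $\sum_ja_j\le1$ and $\sum_j|b_j|\le(2\sum_jb_j^2)^{1/2}\le1$.

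Put $\nu=\int_0^1\sum_ja_j(\Delta y_j)^2\,d\tau$. By (6),
$$|b_j\,\Delta r\,\Delta y_j|\le b_j^2(\Delta y_j)^2+\tfrac14|\Delta r|^2\le\tfrac12a_j(\Delta y_j)^2+\tfrac14\mu.$$
Applying this to the nonzero $b_j$, we get
$$\langle\Delta V,\Delta x\rangle=\mu+\sum_j\Delta\psi_j\,\Delta y_j\ge\tfrac12(\mu+\nu).$$
On the other hand, (6) and the Cauchy–Schwarz inequality give $\|\Delta V\|\le\sqrt{m\mu}+\sqrt\nu+\sqrt\mu$. Hence
$$\|\Delta V\|^2\le5m(\mu+\nu)\le10m\langle\Delta V,\Delta x\rangle.\qquad\square$$

**Theorem 3.3** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\mathcal T$ be a family of $m$ nonexpansive self-mappings on $C$ fixing $0$, and put $\rho=\rho_{\mathcal T}$. Then each of the following holds on $C$ for some family $\mathcal S$ of firmly nonexpansive mappings:*

(a) *$\mathcal S$ has one member, and $\dfrac{\rho^2}{4m}\le\rho_{\mathcal S}\le\rho$;*

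(b) *$\mathcal S$ has two members, and $\dfrac c{m^2}\,\dfrac{\rho^{3/2}}{\log(8/\rho)}\le\rho_{\mathcal S}\le\rho$, where the left side is $0$ when $\rho=0$;*

(c) *$\mathcal S$ has three members, and $\dfrac c{m^2}\,\rho^{3/2}\le\rho_{\mathcal S}\le\rho$.*

*Proof* Part (a) is the known estimate (3). By (6), $S=I-M/m$ is firmly nonexpansive, and the choice $x'=0$ gives $r(x)^2\le\|Mx\|\le m\,r(x)$.

For the other parts, put $L_j=\sqrt{\eta_j}$. Let $J$ be the set of those $j\ge0$ for which there is a unit vector $e_j$ with
$$\eta_j\big(|\langle e_j,x\rangle|-L_j\big)\le4m\,r(x)\quad\text{for all }x\in C.\tag{8}$$
Fix such vectors. By changing their signs successively, we may assume that $\langle e_j,e_{j+1}\rangle\ge0$ whenever $j,j+1\in J$.

In each part we shall choose $\alpha_j,\beta_j$ as in Lemma 3.2, so that in addition
$$0\le\beta_j-\alpha_j\le\eta_j/4,\qquad\|Nx\|\le r(x)\ \text{ on }C.\tag{9}$$
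We first derive the consequences of such a choice. The sum $Ex$ has at most two nonzero terms, and $\eta_j<2r(x)$ for each of them. Hence $\|Ex\|\le r(x)$. The mappings
$$S_1=I-\frac{M+N}{10m},\qquad S_2=I-\frac{M+N+E}{10m}$$
are therefore firmly nonexpansive and fix $0$, and their joint residual $\sigma$ is at most $\rho$.

Let $r(x)>0$, and choose $j$ with $\chi_j(r(x))\ge\frac14$. Then $\eta_j/2<r(x)<2\eta_j$, and so
$$\eta_j>\rho(x)/4,\qquad j+1<\log_2(8/\rho(x)).\tag{10}$$

Case I: $j\notin J$. If $\|(M+N)x\|\le\frac14\eta_j^{3/2}$, then Lemma 3.1 at the point $x$ would give a unit vector $v/\|v\|$ satisfying (8). This is impossible, so
$$\sigma(x)\ge\frac{\eta_j^{3/2}}{40m}.\tag{11}$$

Case II: $j\in J$. Any other nonzero term of $Ex$ is a positive multiple of $e_{j-1}$ or $e_{j+1}$. By the choice of signs,
$$\sigma(x)\ge\frac{\|Ex\|}{20m}\ge\frac{\langle Ex,e_j\rangle}{20m}\ge\frac{(\beta_j-\alpha_j)(y_j)}{320m}.\tag{12}$$

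It remains to choose $\alpha_j$ and $\beta_j$. Put $\varepsilon=1/(72m)$.

(b) Let $\lambda_j=\varepsilon\eta_j/(j+1)^2$ and $R_j=(j+1)L_j$, and define
$$\alpha_j(y)=\lambda_j\operatorname{sgn}(y)(|y|-R_j)_+,\qquad\beta_j(y)=\lambda_j(y+2R_j).$$
Then
$$\lambda_jR_j\le\beta_j-\alpha_j\le3\lambda_jR_j,\qquad\lambda_jR_j=\frac{\varepsilon\eta_j^{3/2}}{j+1}.$$
Condition (7) holds because $72\lambda_j^2R_j^2=72\varepsilon\eta_j^2\lambda_j\le\eta_j^2\lambda_j$. By (8),
$$\|Nx\|\le4m\varepsilon\,r(x)\sum_{j\ge0}(j+1)^{-2}\le r(x).$$
Thus (9) holds, and (b) follows from (10)–(12).

(c) Let $\lambda_j=\varepsilon\eta_j$, and define
$$\alpha_j(y)=\lambda_j\min\{L_j,(y-2L_j)_+\},\qquad\beta_j(y)=\lambda_j\min\{L_j,\tfrac16(y+3L_j)_+\}.$$
The difference $\beta_j-\alpha_j$ lies in $[0,\lambda_jL_j]$ and vanishes for $|y|\ge3L_j$. For $|y|<3L_j$ we have $\beta_j'=\lambda_j/6$, so (7) follows from $48\varepsilon\le1$.

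If $\alpha_j(y_j)\ne0$, then $y_j>2L_j$, and (8) gives $\eta_j^{3/2}\le4m\,r(x)$. Since $0\le\alpha_j\le\varepsilon\eta_j^{3/2}$, summing a geometric series gives $\|Nx\|\le8m\varepsilon\,r(x)\le r(x)$. Thus (9) holds again.

To obtain the third mapping, put
$$\varphi(x)=\frac1{4m}\sup_{j\in J}\eta_j\big(|\langle e_j,x\rangle|-L_j\big)_+,$$
with $\varphi=0$ if $J$ is empty. Let $S_3$ be the proximal mapping that Lemma 2.5 associates with $\varphi$. By (8), $\varphi\le r$ on $C$, so $\|x-S_3x\|\le\rho(x)$ there.

Consider Case II. If $|y_j|\le2L_j$, then $(\beta_j-\alpha_j)(y_j)\ge\varepsilon\eta_j^{3/2}/6$, and we use (12). If $|y_j|>2L_j$, then
$$\|x-S_3x\|\ge\tfrac23\varphi(x)\ge\frac{\eta_j^{3/2}}{6m}.$$
Together with (10) and (11), this proves (c). □

We next show that no fixed number of mappings can improve the exponent $3/2$. The example contains a copy of real projective space on which the residual is relatively large. The surrounding points of small residual force any competing displacement to lie close to the tautological line. The Borsuk–Ulam theorem then makes $k$ such displacements small at the same point.

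**Theorem 3.4** *For every $k\ge1$, there are a finite-dimensional Hilbert space and a family $\mathcal T$ of $k+1$ proximal mappings on its unit ball $C$ with the following property. If $\mathcal S$ is a family of $k$ mappings with $\rho_{\mathcal S}\le\kappa\rho_{\mathcal T}$ on $C$, then there are $\kappa'>0$ and points $z_n\in C$ such that*
$$0<\rho_{\mathcal T}(z_n)\to0,\qquad\rho_{\mathcal S}(z_n)\le\kappa'\rho_{\mathcal T}(z_n)^{3/2}.$$

*Proof* Conjugation by a dilation preserves proximal mappings, so we may work on the ball of radius $2$.

Let $\Sigma$ be the unit sphere of $Y=\mathbb R^{k+1}$. For $\omega\in\Sigma$, let $P_\omega$ be the orthogonal projection onto $\mathbb R\omega$. Apply Lemma 2.2 to the set of these projections with the operator norm, and rescale $q$ so that $\|q\|\le1$. Put
$$p(\omega)=\Big(q(P_\omega),\sqrt{1-\|q(P_\omega)\|^2}\Big)\in X:=\mathbb R^{d+1}.$$
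Then $p$ is continuous and even, $\|p(\omega)\|=1$, and for some $\gamma\in(0,\frac14]$,
$$\|p(\omega)-p(\omega')\|^2\ge4\gamma\|P_\omega-P_{\omega'}\|.\tag{13}$$
Our space is the orthogonal sum $X\times Y$.

*Step 1: one scale.* Fix $\delta\in(0,\frac18]$ and $h\in\Sigma$. Consider all triples of the following four types. Here $\omega,w\in\Sigma$ satisfy $w\perp\omega$, $p=p(\omega)$, and $s$ is a unit vector of $X$.

| Type | $z$ | $v$ | $f$ |
|---|---|---|---|
| 0 | $(x,y)$ with $\lVert x\rVert\le1+\delta$, $\lVert y\rVert\le\delta^2$ | $0$ | $0$ |
| 1 | $((1+3\delta)p,\,0)$ | $(\delta^3p,\ \gamma\delta^2P_\omega h)$ | $\delta^4$ |
| 2 | $((1+3\delta)p,\,\delta w)$ | $(\delta^3p,\ \delta^3w)$ | $\frac32\delta^4$ |
| 3 | $((1+5\delta)s,\,0)$ | $(2\delta^3s,\ 0)$ | $4\delta^4$ |

We verify (5). Every $v$ has norm at most $\delta^2/2$, so the right side of (5) is at most $\delta^4/2$. For $b$ of types 1, 2 and 3, the value of $f_b+\langle v_b,(x,y)-z_b\rangle$ is, respectively,
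$$\begin{aligned}
&\delta^3(\langle p,x\rangle-1-2\delta)+\gamma\delta^2\langle P_\omega h,y\rangle,\\
&\delta^3\big(\langle p,x\rangle-1-\tfrac52\delta+\langle w,y\rangle\big),\\
&2\delta^3(\langle s,x\rangle-1-3\delta).
\end{aligned}$$
For triples of different types, these formulas give the following lower bounds for $D_{ab}/\delta^4$.

| | $b$ of type 0 | type 1 | type 2 | type 3 |
|---|---|---|---|---|
| $a$ of type 0 | | $1-\gamma$ | $\frac32-\delta$ | $4$ |
| type 1 | $1$ | | $\frac12$ | $1$ |
| type 2 | $\frac32$ | $\frac12$ | | $\frac32$ |
| type 3 | $4$ | $1$ | $\frac32$ | |

Each entry follows from the Cauchy–Schwarz inequality, except when $a$ has type 2 and $b$ has type 1. In that case $P_{\omega_a}w_a=0$, so by (13),
$$D_{ab}=\tfrac12\delta^4+\tfrac12\delta^3(1+3\delta)\|p_a-p_b\|^2-\gamma\delta^3\langle(P_{\omega_b}-P_{\omega_a})h,w_a\rangle\ge\tfrac12\delta^4.$$
All entries are at least $\frac12$, which proves (5) for different types.

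For two triples of type 0, (5) is trivial. For two triples of type 1, 2 or 3, we have, respectively,
$$\begin{aligned}
D_{ab}&\ge\tfrac12\delta^3\|\Delta p\|^2,&\|\Delta v\|^2&\le(\delta^6+\delta^4)\|\Delta p\|^2;\\
D_{ab}&\ge\tfrac12\delta^3\|\Delta p\|^2+\tfrac12\delta^4\|\Delta w\|^2,&\|\Delta v\|^2&=\delta^6\big(\|\Delta p\|^2+\|\Delta w\|^2\big);\\
D_{ab}&\ge\delta^3\|\Delta s\|^2,&\|\Delta v\|^2&=4\delta^6\|\Delta s\|^2.
\end{aligned}$$
The first line uses (13) and $\|P_{\omega_a}-P_{\omega_b}\|\le1$. Thus (5) holds in all cases. Let $g_{\delta,h}$ be the $(\delta^2/2)$-Lipschitz convex function given by Lemma 2.3.

*Step 2: all scales.* Let $h_1,\dots,h_{k+1}$ be an orthonormal basis of $Y$. Put $\delta_1=\frac18$, $\delta_{n+1}=\delta_n^3$, and
$$g_i=\sum_{n\ge1}g_{\delta_n,h_i},\qquad T_i=\operatorname{prox}_{g_i}.$$
Each $g_i$ is minimized at $0$, so $T_i0=0$.

Fix $n$, write $\delta=\delta_n$, and let $z$ have type 1, 2 or 3 at this scale. Every $(x,y)$ within distance $\delta^2$ of $z$ satisfies $\|x\|\le1+6\delta$ and $\|y\|\le2\delta$. Since $6\delta\le\delta_l^2$ for $l<n$, such a point has type 0 at all earlier scales. By Lemma 2.4, $z-T_iz$ differs by at most $\delta^6$ from the vector $v$ prescribed in Step 1 for $h=h_i$. Hence
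$$\rho_{\mathcal T}\le3\delta^3\quad\text{at the points of types 2 and 3}.\tag{14}$$
Moreover, $\max_i\|P_\omega h_i\|\ge(k+1)^{-1/2}$. The points $z_\omega=((1+3\delta)p(\omega),0)$ of type 1 therefore satisfy
$$\frac{\gamma\delta^2}{\sqrt{k+1}}-\delta^6\le\rho_{\mathcal T}(z_\omega)\le\delta^2.\tag{15}$$
All these points lie in the ball of radius $2$.

*Step 3: the obstruction.* Let $\mathcal S=(S_1,\dots,S_k)$ satisfy $\rho_{\mathcal S}\le\kappa\rho_{\mathcal T}$, and put $V_l=I-S_l$. Suppose that $\xi$ is a unit vector and that $z'=z_\omega+t\xi$ has type 2 or 3 for some $t>0$. Monotonicity and (14) give
$$\langle V_lz_\omega,\xi\rangle\le\langle V_lz',\xi\rangle\le3\kappa\delta^3.$$
This applies to every unit vector of $X\times\{0\}$, since the corresponding ray meets the sphere formed by the points of type 3. It also applies to every unit vector of $\{0\}\times\omega^\perp$, using the points of type 2. The components of $V_lz_\omega$ in these two subspaces thus have norm at most $3\kappa\delta^3$ each.

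Since $z_{-\omega}=z_\omega$, the continuous mapping
$$\Sigma\to\mathbb R^k,\qquad\omega\mapsto\big(\langle V_lz_\omega,(0,\omega)\rangle\big)_{l=1}^k$$
is odd. By Lemma 2.1, it vanishes at some $\omega$. For this $\omega$, the remaining component of every $V_lz_\omega$ is zero, so $\rho_{\mathcal S}(z_\omega)\le6\kappa\delta^3$. Comparison with (15) for all large $n$ proves the theorem. □

For a single mapping, there is a stronger obstruction already in the plane.

**Theorem 3.5** *There is a family $\mathcal T$ of two proximal mappings on the unit disc $C$ of $\mathbb R^2$ with the following property. If $S$ is a nonexpansive self-mapping on $C$ and $\|z-Sz\|\le\kappa\rho_{\mathcal T}(z)$ on $C$, then there are points $z_n\in C$ with $\rho_{\mathcal T}(z_n)>0$ such that*
$$\frac{\|z_n-Sz_n\|}{\rho_{\mathcal T}(z_n)^\theta}\to0\quad\text{for every }\theta\in[1,2).$$

*Proof* For $s,\delta\in(0,\frac1{12}]$ and a fixed sign, consider the triples $(z,0,0)$ with $\|z\|\le\delta s/2$, together with
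$$\big((s,0),\ (\delta^2s,\pm\tfrac14\delta s),\ \tfrac12\delta^2s^2\big),\qquad\big((2s,0),\ (2\delta^2s,0),\ 2\delta^2s^2\big).$$
Call these types 0, 1 and 2. Every $v$ has norm at most $\delta s/3$, so the right side of (5) is at most $\frac29\delta^2s^2$. For the ordered pairs of types
$$(1,0),\ (2,0),\ (2,1),\ (1,2),\ (0,1),\ (0,2),$$
the quotient $D_{ab}/(\delta s)^2$ is at least $\frac12,\,2,\,\frac12,\,\frac12,\,\frac13,\,\frac{11}6$, respectively. Lemma 2.3 thus gives $(\delta s/3)$-Lipschitz convex functions $g^\pm_{s,\delta}$.

Put $s_1=\frac1{12}$, $\delta_n=s_n^n$ and $s_{n+1}=\delta_n^2s_n$. Let $T_\pm$ be the proximal mapping of $\sum_ng^\pm_{s_n,\delta_n}$, and let $\mathcal T=(T_+,T_-)$.

Fix $n$, and write $s=s_n$, $\delta=\delta_n$. For $l<n$ we have $3s\le\delta_ls_l/2$, so all earlier summands vanish on the disc of radius $3s$. By Lemma 2.4, the displacements at $(s,0)$ and $(2s,0)$ differ from the prescribed ones by at most $\delta^2s$. Hence
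$$\rho_{\mathcal T}(2s,0)\le3\delta^2s,$$
and the second coordinate of $\pm(I-T_\pm)(s,0)$ is at least $\delta s/6$.

By monotonicity, the second coordinate of $(I-T_\pm)(s,y)$ is nondecreasing in $y$. Using $T_+$ for $y\ge0$ and $T_-$ for $y\le0$, we obtain
$$\rho_{\mathcal T}(s,y)\ge\delta s/6,\quad|y|\le s.\tag{16}$$

Write $I-S=V=(V^{(1)},V^{(2)})$. There is $y\in[-s,s]$ such that
$$-yV^{(2)}(s,y)=s\,|V^{(2)}(s,y)|.$$
Indeed, take a zero of $V^{(2)}(s,\cdot)$ in this interval if one exists. Otherwise this function has constant sign, and we take the endpoint of the opposite sign.

Put $z_n=(s,y)$. For $a=(0,0)$ and $a=(2s,0)$, monotonicity gives
$$\langle Vz_n,a-z_n\rangle\le\|Va\|\,\|a-z_n\|\le3\sqrt2\,\kappa\delta^2s^2.$$
The two left sides are $\mp sV^{(1)}(z_n)+s|V^{(2)}(z_n)|$. Thus $\|Vz_n\|\le5\kappa\delta^2s$. By (16), the quotient in the theorem is at most
$$5\kappa\,6^\theta s_n^{\,n(2-\theta)+1-\theta},$$
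which tends to $0$. □

Theorems 3.3–3.5 give the main result.

**Corollary 3.6** *We have $\theta_1=2$ and $\theta_k=3/2$ for every $k\ge2$. The infimum defining $\theta_k$ is attained for $k=1$ and for $k\ge3$.*

**Remark 3.7** The exponents are the same in each fixed infinite-dimensional Hilbert space. Write the space as $\mathcal H_0\oplus\mathcal H'$, where $\mathcal H_0$ carries one of the examples, and extend each $T_i$ as $T_i\oplus I$. Suppose that $\rho_{\mathcal S}\le\kappa\rho_{\mathcal T}$, and let $V=I-S$ with $S\in\mathcal S$. Then $V\xi=0$ for every unit vector $\xi\in\mathcal H'$. For $z\in C\cap\mathcal H_0$, monotonicity gives
$$\langle Vz,\xi\rangle\le\langle Vz,z\rangle\le\|P_{\mathcal H_0}Vz\|.$$
Hence $\|Vz\|\le2\|z-P_{\mathcal H_0}Sz\|$. It now suffices to apply Theorem 3.4 or 3.5 to the mappings $P_{\mathcal H_0}S$ on $C\cap\mathcal H_0$.

## 4 Applications

We first return to condition (2). Call two families *equivalent* if each joint residual is bounded on $C$ by a constant multiple of the other. Theorem 3.4 answers the qualitative questions of the introduction.

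**Corollary 4.1** *For every $k\ge1$, there is a family of $k+1$ firmly nonexpansive mappings on a finite-dimensional ball that is equivalent to no family of $k$ mappings. In particular, there are pairs equivalent to no single mapping, and triples equivalent to no pair.*

Nevertheless, algorithm (1) can treat any family $\mathcal T$ through the pair $\mathcal S=(S_1,S_2)$ of Theorem 3.3(b), which has the same common fixed point set $\Omega$. Let $u,x_1,e_n\in C$, and let $a_n,b_n,c_n,d_n\in[0,1]$ have sum $1$. Suppose that $0<a_n<1$ and
$$a_n\to0,\quad\frac{d_n}{a_n}\to0,\quad\sum_na_n=\infty,\quad\sum_nd_n<\infty,\quad\liminf_nb_n>0,\quad\liminf_nc_n>0.$$
By [1, Corollary 3.4], iteration (1) with this fixed pair converges strongly to $P_\Omega u$. For $0<\varepsilon\le1$, Theorem 3.3(b) gives
$$\rho_{\mathcal T}(x)\le\varepsilon\ \Longrightarrow\ \rho_{\mathcal S}(x)\le\varepsilon\ \Longrightarrow\ \rho_{\mathcal T}(x)\le\Big(\frac{m^2}c\,\varepsilon\log\frac8\varepsilon\Big)^{2/3}.$$
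For the second implication, consider separately $\rho_{\mathcal T}(x)<\varepsilon$ and $\rho_{\mathcal T}(x)\ge\varepsilon$. The corresponding bound from (3) has order $\varepsilon^{1/2}$. The pair $\mathcal S$ depends on global information about $\mathcal T$, so we make no claim about the cost of computing it.

For a maximal monotone operator $A$, write $J^A=(I+A)^{-1}$.

**Theorem 4.2** *Let $A_1,\dots,A_m$ be maximal monotone operators on $\mathcal H$ with $0\in A_i0$, and let $c$ be as in Theorem 3.3. There are maximal monotone operators $B_1,B_2,B_3$ such that, for all $x\in C$,*
$$\frac c{m^2}\max_i\|x-J^{A_i}x\|^{3/2}\le\max_l\|x-J^{B_l}x\|\le\max_i\|x-J^{A_i}x\|.$$
*The exponent cannot be lowered in general, even if three is replaced with any larger fixed number, the constants may depend on the operators, and the $A_i$ are subdifferentials of Lipschitz convex functions.*

*Proof* Apply Theorem 3.3(c) to the resolvents. Each resulting $S_l$ extends to the firmly nonexpansive mapping $\frac12\big(I+(2S_l-I)P_C\big)$ on $\mathcal H$. Every firmly nonexpansive mapping on $\mathcal H$ is the resolvent of a maximal monotone operator [8], which gives $B_l$. The last assertion follows from Theorem 3.4 and its proof, since $\operatorname{prox}_g=J^{\partial g}$. □

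The loss disappears when the residual is convex. Consider the split feasibility problem with two operators studied in [1]. Let $D\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be closed convex sets, and let $A,B:\mathcal H_1\to\mathcal H_2$ be bounded linear mappings. The problem is to find $x\in D$ with $Ax\in Q$ and $Bx\in Q$.

**Corollary 4.3** *Suppose that this problem has a solution. Put*
$$\Phi(x)=\operatorname{dist}(x,D)+\operatorname{dist}(Ax,Q)+\operatorname{dist}(Bx,Q),\qquad\ell=1+\|A\|+\|B\|.$$
*Then there is a single proximal mapping $S$ such that*
$$\frac{\Phi(x)}{3\ell}\le\|x-Sx\|\le\frac{\Phi(x)}\ell,\quad x\in\mathcal H_1.$$

*Proof* Translate a solution to the origin and apply Lemma 2.5 to $\Phi/(2\ell)$. □

The same argument applies to any family of metric projections or of linear mappings. Such families therefore cannot serve as the examples in Theorems 3.4 and 3.5.

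Finally, the loss for pairs disappears if the space is enlarged by one dimension. The new coordinate plays the role of the thin directions in Theorem 3.3.

**Theorem 4.4** *Let $\mathcal T$ be a family of $m$ mappings on $C$. There is a family $\mathcal S$ of two firmly nonexpansive mappings on the unit ball of $\mathcal H\times\mathbb R$ such that, on this ball,*
$$\frac{\rho_{\mathcal T}(x)+|t|}{16m}\le\rho_{\mathcal S}(x,t)\le\rho_{\mathcal T}(x)+|t|.$$

*Proof* With the notation of Section 3, put $V(x,t)=(Mx,\ t+r(x))$. By (6),
$$\langle\Delta V,(\Delta x,\Delta t)\rangle=\mu+(\Delta t)^2+\Delta r\,\Delta t\ge\tfrac12\big(\mu+(\Delta t)^2\big)$$
and $\|\Delta V\|^2\le3m\big(\mu+(\Delta t)^2\big)$. Hence $S_1=I-V/(6m)$ is firmly nonexpansive. Let $S_2(x,t)=(x,0)$. Both mappings fix the origin, and
$$\rho_{\mathcal S}(x,t)=\max\{\|V(x,t)\|/(6m),\ |t|\}.$$
The upper bound follows from $\|V(x,t)\|\le(m+1)r(x)+|t|$. The lower bound follows from
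$$r(x)+|t|\le|t+r(x)|+2|t|\le8m\,\rho_{\mathcal S}(x,t).\qquad\square$$
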